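# How much mixing does uniform regression estimation need for spatial functional random variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uniform estimation of a Lipschitz regression function from a stationary field $(X_{\mathbf i},Y_{\mathbf i})$ observed on a cube of $\mathbb Z^N$, with $Y_{\mathbf i}$ bounded and $X_{\mathbf i}$ in a semi-metric space. The mixing coefficient of two sets is bounded by a constant times $(\text{cardinality})^{\tilde\beta}(\text{distance})^{-\theta}$. We assume $\theta\ge 2N$, a local dependence condition, and power-law small ball probabilities and packing numbers. If $\theta>N\tilde\beta$, a median of kernel estimates attains the rate of independent data. If $\theta<N\tilde\beta$, every estimator loses a power of the sample size, even when the covariates are independent. We find the optimal exponent just below the threshold. For $\tilde\beta\ge 2\theta/N+2$ we find the optimal rate up to constants, and its exponent is a staircase function of $\theta$. In the remaining range we give explicit bounds, which do not always coincide.

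## 1. Introduction

Curves recorded at the sites of a spatial network are usually dependent, and nonparametric methods for such data rely on mixing conditions. For a random field, the mixing coefficient of two sets $E,E'$ is allowed to grow with their sizes. Since Tran [20], results are commonly stated under two conditions. In that of Neaderhouser [16], the size factor is $\min(|E|,|E'|)$. In that of Takahata [19], it is $(|E|+|E'|+1)^{\tilde\beta}$. See for example Carbon, Tran and Wu [4] and Hallin, Lu and Tran [9].

Dabo-Niang, Rachdi and Yao [5] studied kernel regression on a functional covariate in this framework, with mixing coefficients of order $(\text{distance})^{-\theta}$. For $n$ observations and a set of curves covered by $n^\beta$ small balls, their Theorems 9 and 10 give the uniform rate of independent data. Under Takahata's condition they require

$$\theta>N(1+2\beta+2\tilde\beta)\quad\text{(in probability)},\qquad \theta>N(3+2\beta+2\tilde\beta)\quad\text{(almost surely)},$$

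together with restrictions on the bandwidth. These exponents come from a blocking argument. The variance of a kernel estimate involves only pairs of sites, so one may suspect that $\tilde\beta$ has no statistical meaning.

To our knowledge, this question has not been settled. Bradley [2] separated several mixing conditions for fields by probabilistic examples. The minimax bounds of Mas [14] and Meister [15] for functional regression concern independent data. Deb and Mukherjee [6] showed that the rates of independent data can survive slow mixing in time series, where there is no size factor. Lovas and Tukora [13] recently studied medians of block estimates, an idea going back to Nemirovsky and Yudin [17], under strong mixing. Their uniform bound requires each block to be uniformly accurate with probability above one half.

We show that the critical value is $\theta=N\tilde\beta$. This holds for a bounded response and a Lipschitz regression function, when $\theta\ge2N$ and under the local dependence and power-law conditions of Section 2. Above this value, a median of kernel estimates attains the rate of independent data, whatever $\beta$. Below it, no estimator does. We also compute the optimal exponent in two ranges below the threshold and bound it elsewhere.

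The lower bound plants false peaks in the responses, in such a way that small sets of sites cannot see them. It is known that signs with limited independence can have heavy-tailed sums: see Benjamini, Gurel-Gurevich and Peled [1], Bun and Steinke [3], and Derksen, Ivanov, Lee and Viola [8]. Moment matching is also a standard tool for lower bounds [11]. Here the false peak must imitate the whole law of a true one, inside a stationary field whose mixing coefficients are controlled for sets of every size. For the upper bounds, we combine medians with the Hilbert space covariance inequality of Dehling and Philipp [7], so that each block need only be accurate pointwise.

Section 2 gives the estimator and the assumptions, and Section 3 the results. Section 4 works out an example and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. General setting

Let $(\mathcal E,d)$ be a separable semi-metric space; $d$ is symmetric and satisfies the triangle inequality. Write $B(x,h)$ for an open ball. Fix a probability $\mu$ on $\mathcal E$ and a set $\mathcal C\subset\mathcal E$, and put

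$$\|f\|_{\mathcal C}=\sup_{x\in\mathcal C}|f(x)|,\qquad \phi(h)=\inf_{x\in\mathcal C}\mu(B(x,h)).$$

The field $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, is strictly stationary, with $X_{\mathbf i}\sim\mu$ and $|Y_{\mathbf i}|\le1$. We assume that $\mathbb E(Y_{\mathbf i}\mid X_{\mathbf i})=r(X_{\mathbf i})$ for a 1-Lipschitz function $r:\mathcal E\to[-1,1]$.

The field is observed on $I_{\mathbf n}=\prod_{i=1}^N\{1,\dots,n_i\}$, which has $n=n_1\cdots n_N$ sites. Distances in $\mathbb Z^N$ are taken in the maximum norm. The letter $C$ denotes a constant that may change from line to line, and that depends neither on $\mathbf n$ nor on the particular field.

### 2.1. A median of spatial kernel estimators

Let $J$ be odd and $\sigma\in(0,1]$. Suppose that $n_1$ is the longest side and that $n_1\ge2J$, and put $w=\lfloor n_1/(2J)\rfloor$. For $j=1,\dots,J$, let $V_j$ be any fixed set of $v=\lceil n^\sigma/(4J)\rceil$ sites in the slab

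$$\{\mathbf i\in I_{\mathbf n}:\ 2(j-1)w<i_1\le(2j-1)w\}.$$

Each slab has at least $n/(4J)$ sites, and distinct slabs are at distance at least $n^{1/N}/(2J)$.

Cover $\mathcal C$ by balls $B_k=B(x_k,h)$, $k=1,\dots,D$, with $x_k\in\mathcal C$. With the convention $0/0=0$, set

$$r_{j,k}=\frac{\sum_{\mathbf i\in V_j}Y_{\mathbf i}\mathbf 1_{B_k}(X_{\mathbf i})}{\sum_{\mathbf i\in V_j}\mathbf 1_{B_k}(X_{\mathbf i})},\qquad \tilde r_{\mathbf n}(x)=\operatorname{median}\big(r_{1,k(x)},\dots,r_{J,k(x)}\big),$$

where $k(x)$ is the first index with $x\in B_k$. Thus $r_{j,k}$ is the Nadaraya–Watson estimate at $x_k$, with the uniform kernel, computed on $V_j$.

### 2.2. Spatial dependence measures

Fix $C_0>0$, $C_1\ge1$, $\tilde\beta\ge1$ and $\theta\ge2N$. Throughout, $a=\theta/N$.

**Local dependence condition (L).** For $\mathbf i\ne\mathbf j$ and every ball $B$ centred in $\mathcal C$,
$$\mathbb P(X_{\mathbf i}\in B,\ X_{\mathbf j}\in B)\le C_1\mu(B)^2 .$$

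**Mixing condition (M).** For disjoint finite sets $E,E'\subset\mathbb Z^N$,
$$\alpha\big(\mathcal B(E),\mathcal B(E')\big)\le C_0(|E|+|E'|+1)^{\tilde\beta}\operatorname{dist}(E,E')^{-\theta}.$$
Here $\mathcal B(E)$ is generated by $Z_E=(Z_{\mathbf i})_{\mathbf i\in E}$, and $\alpha(\mathcal F,\mathcal G)=\sup_{F\in\mathcal F,G\in\mathcal G}|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|$.

We denote by $\mathcal P$ the set of laws of the fields satisfying all the assumptions made so far.

**Remark 1.** In [5], local dependence is written as the equality $\mathbb P(X_{\mathbf i}\in B,X_{\mathbf j}\in B)=\mu(B)^{1+\epsilon_1}$. When $0<\mu(B)<1$, mixing forces $\epsilon_1=1$, as one sees by letting $\|\mathbf i-\mathbf j\|\to\infty$. Our results remain true if the exponent $2$ in (L) is replaced by $1+\epsilon_1$, with $0<\epsilon_1\le1$ and $\theta\ge N(1+1/\epsilon_1)$. Indeed, the upper bounds use (L) only through Lemma 7, and the lower bounds use independent covariates.

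### 2.3. Assumptions on the set of curves

Let $\mathcal M(S,h)$ be the largest number of points of $S$ at mutual distances at least $h$. Except in Theorem 2, we use the following condition.

**(R)** There are $0<\gamma\le\tau$ and $c_1,c_2>0$ such that, for $0<h\le1$ and $x\in\mathcal C$,
$$c_1h^\tau\le\mu(B(x,h))\le c_2h^\tau,\qquad c_1h^{-\gamma}\le\mathcal M(\mathcal C,h)\le c_2h^{-\gamma}.$$

Under (R), the centres of the estimator are taken to form a maximal $h$-separated subset of $\mathcal C$. The rate in [5] is written with the supremum of the small ball probabilities in place of $\phi(h)$. Under (R) the two have the same order, and the best value of that rate is $(\log n/n)^{1/(\tau+2)}$.

## 3. Main results

For $1\le t\le\infty$, define

$$\kappa(t)=\max_{l=1,2,\dots}\ \min\left\{\frac1{\tau+2+\gamma/l},\ \frac{a}{2l+\tau\min(2l,t)}\right\},\qquad \kappa_0=\frac{a}{\tilde\beta(\tau+2)} .$$

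The maximum is attained, so $\kappa(t)<1/(\tau+2)$.

### 3.1. Uniform convergence of the median estimator

The first result needs no regularity of $\mu$.

**Theorem 2.** *Let $\beta>0$ and $\sigma\in(0,1]$, with $\theta>N\sigma\tilde\beta$. There are $M,\eta,C>0$ and odd integers $J\asymp\log n$ such that the following holds for large $n$. If $D\le n^\beta$ and $\phi(h)>0$, then*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\left(\|\tilde r_{\mathbf n}-r\|_{\mathcal C}>2h+M\sqrt{\frac{\log n}{n^\sigma\phi(h)}}\right)\le Cn^{-\eta}.$$

When $\theta>N\tilde\beta$ one can take $\sigma=1$. For large $\tilde\beta$, a bounded number of slabs does better.

**Theorem 3.** *Assume (R) and let $\kappa=\kappa(\tilde\beta+\gamma/\tau)$. Let $l$ attain the maximum defining $\kappa$, and take $J=2l-1$, $\sigma=1$, $h=n^{-\kappa}$. Then, for large $n$,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb E\|\tilde r_{\mathbf n}-r\|_{\mathcal C}\le Cn^{-\kappa}.$$

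### 3.2. Lower bounds for all estimators

In the rest of this section, $I_{\mathbf n}$ is a cube. An estimator may use the sites, the law $\mu$ and all the parameters of $\mathcal P$.

**Theorem 4.** *Assume (R) and $2N\le\theta<N\tilde\beta$. Put*
$$\kappa_+=\max\{\kappa_0,\kappa(\tilde\beta)\}<\frac1{\tau+2}.$$

*(i) There is $c>0$ such that, for large $n$,*
$$\inf_{\hat r}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(\|\hat r-r\|_{\mathcal C}\ge cn^{-\kappa_+}\big)\ge4^{-N-5}.$$

*(ii) For every $\kappa>\kappa_+$ and every sequence of estimators $\hat r_{\mathbf n}$, there is one field in $\mathcal P$, not depending on $n$, such that*
$$\limsup_{n\to\infty}\mathbb P\big(\|\hat r_{\mathbf n}-r\|_{\mathcal C}\ge n^{-\kappa}\big)\ge4^{-N-5}.$$

*In both parts it suffices to consider fields in which the $X_{\mathbf i}$ are i.i.d., $Y_{\mathbf i}=\pm1$, and any three of the $Z_{\mathbf i}$ are independent.*

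These fields satisfy the local dependence condition of [5] in its original form, with equality. By part (ii), the rate $(\log n/n)^{1/(\tau+2)}$ cannot be guaranteed for $\theta<N\tilde\beta$, even with another estimator and with constants depending on the field.

### 3.3. The threshold and the optimal rates

Following Stone [18], call $\varepsilon_n$ *attainable* if some estimator has error $O_{\mathbb P}(\varepsilon_n)$ uniformly over $\mathcal P$. Call it *optimal* if, in addition, $\liminf_n\inf_{\hat r}\sup_{\mathcal P}\mathbb P(\|\hat r-r\|_{\mathcal C}\ge c\varepsilon_n)>0$ for some $c>0$. Let $\kappa^*$ be the supremum of the $\kappa$ for which $n^{-\kappa}$ is attainable.

**Corollary 5.** *Assume (R) and $\theta\ge2N$.*

*(a) If $\theta>N\tilde\beta$, the rate $(\log n/n)^{1/(\tau+2)}$ is optimal. It is also attained almost surely.*

*(b) If $\theta=N\tilde\beta$, then $\kappa^*=1/(\tau+2)$.*

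*(c) If $\theta<N\tilde\beta$, then*
$$\max\{\kappa_0,\kappa(\tilde\beta+\gamma/\tau)\}\ \le\ \kappa^*\ \le\ \max\{\kappa_0,\kappa(\tilde\beta)\}\ <\ \frac1{\tau+2}.$$

*(d) If $\dfrac{\tau+2}{\tau+2+\gamma/\tilde\beta}\le\dfrac{\theta}{N\tilde\beta}<1$, then $\kappa^*=\dfrac{\theta}{N\tilde\beta(\tau+2)}$.*

*(e) If $\tilde\beta\ge2\theta/N+2$, the rate $n^{-\kappa^*}$ is optimal, with*
$$\kappa^*=\max_{l=1,2,\dots}\min\left\{\frac1{\tau+2+\gamma/l},\ \frac{\theta}{2lN(\tau+1)}\right\}.$$

The two bounds in (c) differ only by a shift of $\tilde\beta$ by $\gamma/\tau\le1$. In (d), the exponent is that of $n^{\theta/(N\tilde\beta)}$ independent observations. In (e), it is alternately linear and constant in $\theta$. There are therefore whole intervals of $\theta$ on which faster mixing brings no gain, although the rate of independent data has not been reached.

Neaderhouser's condition implies (M) with $\tilde\beta=1$, so for $\theta\ge2N$ it always falls under (a). Hence the two classical conditions can give different minimax rates for the same $\theta$.

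## 4. An example

The simulations of [5] use $N=2$ and curves of the form $X(t)=A(t-1/2)^2+B$. Give these curves the $L^2[0,1]$ distance, let $(A,B)$ have a positive continuous density, and let $\mathcal C$ correspond to $|A|,|B|\le1$. Then (R) holds with $\tau=\gamma=2$.

Take $\tilde\beta=4$. Theorem 9 of [5] requires $\theta>18+4\beta$. In Corollary 5(c) we have $\kappa_0=\theta/32$, and evaluating $\kappa(4)$ and $\kappa(5)$ gives the following table.

| Mixing exponent | Optimal exponent $\kappa^*$ |
|---|---|
| $4\le\theta\le24/5$ | $\theta/24$ |
| $24/5\le\theta\le28/5$ | $1/5$ |
| $28/5<\theta<48/7$ | between $1/5$ and $3/14$ |
| $48/7\le\theta\le8$ | $\theta/32$ |
| $\theta>8$ | $1/4$, with optimal rate $(\log n/n)^{1/4}$ |

## 5. Conclusion and discussion

For $\theta\ge2N$, and under (L) and (R), the requirement $\theta>N(1+2\beta+2\tilde\beta)$ can be lowered to $\theta>N\tilde\beta$ if one is free to change the estimator. It cannot be lowered to any smaller value. The size of $\mathcal C$ plays no part in this threshold, but it enters the rate below it.

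Our results have three limitations. The bounds in Corollary 5(c) do not always coincide. At $\theta=N\tilde\beta$ we obtain the exponent but not the exact rate. Finally, the upper bounds concern the median estimator, tuned with knowledge of the parameters. We do not claim that the ordinary kernel estimator attains them.

## 6. Appendix

### 6.1. Preliminary lemmas

We use the classical inequality $|\operatorname{Cov}(U,V)|\le4\alpha(\mathcal F,\mathcal G)\|U\|_\infty\|V\|_\infty$ for real variables measurable with respect to $\mathcal F$ and $\mathcal G$. Its vector form is due to Dehling and Philipp [7], up to the constant. We write $|\cdot|$ for the Euclidean norm.

**Lemma 6.** *Let $U,V$ be random vectors in $\mathbb R^D$, measurable with respect to $\mathcal F$ and $\mathcal G$, with $|U|^2\le H$ and $|V|^2\le H$. Then*
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le8H\alpha(\mathcal F,\mathcal G).$$

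*Proof.* By approximation, suppose that $U=\sum u_i\mathbf 1_{F_i}$ and $V=\sum v_j\mathbf 1_{G_j}$ for finite partitions. Put $m_{ij}=\mathbb P(F_i\cap G_j)-\mathbb P(F_i)\mathbb P(G_j)$. Grothendieck's inequality, whose real constant is less than $2$ (Krivine [10]), gives
$$\Big|\sum m_{ij}\langle u_i,v_j\rangle\Big|\le2H\max_{s_i,t_j\in[-1,1]}\Big|\sum m_{ij}s_it_j\Big|.$$
The maximum is at most $4\alpha(\mathcal F,\mathcal G)$ by the scalar inequality. ∎

**Lemma 7.** *Let $B$ be a ball centred in $\mathcal C$, and let $\xi_{\mathbf i}=f(Z_{\mathbf i})$ satisfy $|\xi_{\mathbf i}|\le2\cdot\mathbf 1_B(X_{\mathbf i})$. For every finite $V\subset\mathbb Z^N$, $\operatorname{Var}\sum_{\mathbf i\in V}\xi_{\mathbf i}\le C|V|\mu(B)$.*

*Proof.* We work in the generality of Remark 1. Let $p=\mu(B)$, which we may assume positive. Then $\operatorname{Var}\xi_{\mathbf i}\le4p$ and, for $\mathbf i\ne\mathbf j$,
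$$|\operatorname{Cov}(\xi_{\mathbf i},\xi_{\mathbf j})|\le C\min\{p^{1+\epsilon_1},\|\mathbf i-\mathbf j\|^{-\theta}\}.$$
Split the sum over $\mathbf j$ at distance $p^{-\epsilon_1/N}$. It is at most $C(p+p^{\epsilon_1(a-1)})\le Cp$, since $\epsilon_1(a-1)\ge1$. ∎

The next lemma replaces the usual union bound over the covering.

**Lemma 8.** *Let $R,b\ge1$ be integers and $0<\lambda\le1$. Let $\mathcal G_1,\dots,\mathcal G_{2^Rb}$ be $\sigma$-fields, and write $\mathcal G_I=\bigvee_{j\in I}\mathcal G_j$. Suppose that $\alpha(\mathcal G_I,\mathcal G_{I'})\le\lambda^2$ for disjoint $I,I'$. Let $F_{j,k}\in\mathcal G_j$, $k\le D$, have probability at most $q\le1/2$, where $q^b\le\lambda$. Then*
$$\mathbb P\Big(\bigcup_k\bigcap_jF_{j,k}\Big)\le2^{R+1}\lambda+D(11\lambda)^R .$$

*Proof.* Put $F_{I,k}=\bigcap_{j\in I}F_{j,k}$ and $K_I=\sum_k\mathbf 1_{F_{I,k}}$. For $j\notin I$ we have $\mathbb P(F_{I\cup\{j\},k})\le q\,\mathbb P(F_{I,k})+\lambda^2$. Hence
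$$\mathbb P(F_{I,k})\le q^b+2\lambda^2\le3\lambda\qquad\text{if }|I|\ge b. \tag{1}$$

We claim that for $|I|=2^ib$ there is $G_I\in\mathcal G_I$ with
$$\mathbb P(G_I^c)\le(2^{i+1}-2)\lambda,\qquad \mathbb E(K_I\mathbf 1_{G_I})\le H_i:=D(11\lambda)^i .$$
For $i=0$, take $G_I=\Omega$.

Suppose that the claim holds for $i$, and split a set $I$ of size $2^{i+1}b$ into halves $I',I''$. Put $G'=G_{I'}\cap\{K_{I'}\le H_i/\lambda\}$, define $G''$ likewise, and let $G_I=G'\cap G''$. Markov's inequality gives $\mathbb P(G_I^c)\le2(2^{i+1}-1)\lambda$.

The vectors $U=(\mathbf 1_{F_{I',k}\cap G'})_k$ and $V=(\mathbf 1_{F_{I'',k}\cap G''})_k$ have squared norms at most $H_i/\lambda$. By (1), $\langle\mathbb EU,\mathbb EV\rangle\le3\lambda H_i$. Lemma 6 now gives
$$\mathbb E(K_I\mathbf 1_{G_I})=\mathbb E\langle U,V\rangle\le3\lambda H_i+8\lambda^2H_i/\lambda=H_{i+1}.$$
This proves the claim. For $i=R$ it yields $\mathbb P(K_I\ge1)\le2^{R+1}\lambda+H_R$. ∎

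### 6.2. Proofs of the upper bounds

Write $p_k=\mu(B_k)$ and
$$f_{j,k}=\frac1v\sum_{\mathbf i\in V_j}\mathbf 1_{B_k}(X_{\mathbf i}),\qquad S_{j,k}=\frac1v\sum_{\mathbf i\in V_j}\big(Y_{\mathbf i}-r(X_{\mathbf i})\big)\mathbf 1_{B_k}(X_{\mathbf i}).$$
Since $\mathbb ES_{j,k}=0$, Lemma 7 gives
$$\mathbb ES_{j,k}^2+\mathbb E(f_{j,k}-p_k)^2\le Cp_k/v. \tag{2}$$

For $\delta>0$, let $F_{j,k}=\{|r_{j,k}-r(x_k)|>h+\delta\}$. This event is empty if $\delta>2$, so we assume $\delta\le2$. Because $r$ is 1-Lipschitz,
$$F_{j,k}\subset\{f_{j,k}<p_k/2\}\cup\{f_{j,k}\ge p_k/2,\ |S_{j,k}|>\delta f_{j,k}\}. \tag{3}$$
By the definition of the median,
$$\{\|\tilde r_{\mathbf n}-r\|_{\mathcal C}>2h+\delta\}\subset\bigcup_{|I|=(J+1)/2}\ \bigcup_k\ \bigcap_{j\in I}F_{j,k}, \tag{4}$$
where $I$ ranges over subsets of $\{1,\dots,J\}$.

**Proof of Theorem 2.** Set
$$\eta=\min\{1,(a-\sigma\tilde\beta)/5\},\qquad \lambda=n^{-2\eta},\qquad R=\lceil1+\beta/(2\eta)\rceil,$$
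$$b=\lfloor2^{-R-1}\eta\log n\rfloor,\qquad J=2^{R+1}b-1 .$$
Then $J\le\eta\log n$, $2^J\le n^\eta$ and $(J+1)/2=2^Rb$. By (M), for large $n$, the mixing coefficient between two disjoint families of the sets $V_j$ is at most
$$C(\log n)^\theta n^{\sigma\tilde\beta-a}\le\lambda^2 .$$

Take $\delta=M\sqrt{\log n/(n^\sigma\phi(h))}$. By (2), (3) and Chebyshev's inequality,
$$\mathbb P(F_{j,k})\le\frac C{vp_k\delta^2}\le\frac C{M^2}.$$
Choose $M$ so that this is at most $q=\exp(-2^{R+3})$. For large $n$ we have $b\ge2^{-R-2}\eta\log n$, and hence $q^b\le\lambda$.

Apply Lemma 8 to each set $I$ in (4). The probability to be bounded is at most
$$n^\eta\big(2^{R+1}n^{-2\eta}+11^Rn^{\beta-2\eta R}\big)\le Cn^{-\eta}.\qquad∎$$

**Proof of Theorem 3.** The balls $B(x_k,h/2)$ are disjoint. Those for which $B_k$ contains a given point all lie in one ball of radius $3h$ centred in $\mathcal C$. By (R), each point therefore belongs to at most $C$ of the $B_k$. In particular $\sum_kp_k\le C$.

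*Step 1: an auxiliary statistic.* Let $u=1$ or $u=\lfloor1/(2c_2h^\tau)\rfloor$. For large $n$, both choices satisfy $u\ge1$ and $up_k\le1/2$. Put $\pi(y)=1-(1-y)^u$ and
$$W_{j,k}=\Big(\pi(f_{j,k})\frac{S_{j,k}}{f_{j,k}},\ \ \pi(f_{j,k})-\pi(p_k)\Big)\in\mathbb R^2 .$$
We have $\pi(0)=0$, $0\le\pi'\le u$ on $[0,1]$, and $\pi'\ge u/2$ on $[0,p_k]$. So (2) and (3) give
$$\mathbb E|W_{j,k}|^2\le Cu^2h^\tau/n,\qquad |W_{j,k}|\ge\delta up_k/8\ \text{ on }F_{j,k}. \tag{5}$$

*Step 2: this statistic is an average of functions of few sites.* For a list $\mathbf b\in V_j^u$, define $\zeta_k(\mathbf b)\in\mathbb R^2$ as follows. If $\mathbf i$ is the first entry of $\mathbf b$ with $X_{\mathbf i}\in B_k$, put
$$\zeta_k(\mathbf b)=\big(Y_{\mathbf i}-r(X_{\mathbf i}),\ 1-\pi(p_k)\big).$$
If there is no such entry, put $\zeta_k(\mathbf b)=(0,-\pi(p_k))$.

A proportion $\pi(f_{j,k})$ of the lists have such an entry. Among these lists, the first such entry is uniformly distributed over the sites of $V_j$ with $X_{\mathbf i}\in B_k$. Thus $W_{j,k}$ is the average of $\zeta_k(\mathbf b)$ over all lists, and $|W_{j,k}|^2$ is the average of $\langle\zeta_k(\mathbf b),\zeta_k(\mathbf b')\rangle$ over all pairs of lists. Moreover $|\zeta_k|\le3$ and, by the bounded overlap of the balls, $\sum_k|\zeta_k|\le C\min(u,D)$.

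Let $1\le|I|\le l$. It follows that the vector $\big(\prod_{j\in I}|W_{j,k}|^2\big)_{k\le D}$ is an average of vectors that each depend on at most $2lu$ fixed sites of $\bigcup_{j\in I}V_j$ and have squared norm at most $C\min(u,D)$.

*Step 3: a product moment.* Put $\Psi_I=\sum_k\mathbb E\prod_{j\in I}|W_{j,k}|^2$. For $1\le|I|<l$ and $j\notin I$, apply Lemma 6 and (M) to each pair of the vectors found in Step 2, and average. This gives
$$\Psi_{I\cup\{j\}}\le\Psi_I\max_k\mathbb E|W_{j,k}|^2+C\min(u,D)u^{\tilde\beta}n^{-a}.$$
We iterate, using (5) and $|W_{j,k}|\le3$. For $|I|=l$ we get
$$\Psi_I\le CD(u^2h^\tau/n)^l+C\min(u,D)u^{\tilde\beta}n^{-a}.$$

*Step 4: conclusion.* Take $\delta=Mh$. By (4), (5) and Markov's inequality,
$$\mathbb P\big(\|\tilde r_{\mathbf n}-r\|_{\mathcal C}>(2+M)h\big)\le\frac C{M^{2l}}\left[\big(nh^{\tau+2+\gamma/l}\big)^{-l}+\frac{\min(u,D)u^{\tilde\beta}}{n^a(uh^{\tau+1})^{2l}}\right].$$
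The first term in the bracket is at most $1$. For the two choices of $u$, the second is at most $Cn^{-a}h^{-2l-2l\tau}$ and $Cn^{-a}h^{-2l-\tau\tilde\beta-\gamma}$ respectively. By the definition of $\kappa$, one of these two quantities is bounded. Integrating over $M\ge1$ completes the proof. ∎

### 6.3. Proofs of the lower bounds

We first construct a law on signs under which any $2l+1$ coordinates are independent and fair, but which dominates a fixed multiple of a biased product law.

**Lemma 9.** *For each integer $l\ge1$ there is $\Lambda\ge1$ with the following property. For every $D\ge\Lambda$ there are real numbers $e_j$, $j\ge2l+2$, with $|e_j|\le\Lambda^j$, such that*
$$f(y):=1+\frac1D\sum_{\substack{S\subset G\\|S|\ge2l+2}}e_{|S|}\prod_{i\in S}g_iy_i\ \ge\ \frac1{2D}\prod_{i\in G}(1+g_iy_i),\qquad y\in\{-1,1\}^G, \tag{6}$$
*whenever $G$ is finite, $g_i\in[0,1)$ and $\sum_{i\in G}g_i^2\le(D/\Lambda)^{1/l}$. In particular, $f$ is a probability density with respect to the uniform law.*

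*Proof.* Let $\rho\ge1$. Take the purely imaginary points $z_k=k\sqrt{-1}/\rho$, $k=0,\dots,l$, and the weights
$$w_k=\prod_{0\le j\le l,\ j\ne k}\frac{\rho^2+j^2}{j^2-k^2}.$$
These are the Lagrange weights for evaluation at $1$ from the nodes $z_k^2$. Thus $\sum_kw_kz_k^{2j}=1$ for $0\le j\le l$. Also $\sum_k|w_k|\le C_l\rho^{2l}$, where $C_l$ depends only on $l$.

Put $L(z)=\prod_{i\in G}(1+zg_iy_i)$ and
$$\Phi=\frac{L(1)+L(-1)}2-\sum_{k=0}^lw_k\frac{L(z_k)+L(-z_k)}2 .$$
Expanding gives $\Phi=\sum_Se_{|S|}\prod_{i\in S}g_iy_i$, where $e_j=0$ for odd $j$ and $e_j=1-\sum_kw_kz_k^j$ for even $j$. These numbers are real and vanish for $j\le2l+1$. For larger $j$,
$$|e_j|\le1+C_l\rho^{2l}(l/\rho)^j\le1+C_ll^j .$$

If $\sum g_i^2\le\rho^2$, then
$$|L(\pm z_k)|=\prod_i(1+k^2g_i^2/\rho^2)^{1/2}\le e^{l^2/2}.$$
Since $L(-1)\ge0$, it follows that $\Phi\ge L(1)/2-C_le^{l^2/2}\rho^{2l}$.

Take $\Lambda=\max\{C_le^{l^2/2},(1+C_l)l\}$ and $\rho=(D/\Lambda)^{1/(2l)}$. Then $f=1+\Phi/D\ge L(1)/(2D)$. ∎

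**Construction of the fields.** Fix $l\ge1$ and $0<\varepsilon\le1/2$, and set
$$m=2l+2,\qquad A=\min\{m(\tau+1),\ m+\tau\tilde\beta,\ (\tau+2)\tilde\beta\}.$$
A *stage* consists of an integer $\nu\ge1$, a radius $h$, and $D\ge\Lambda$ disjoint balls $B_k=B(x_k,h)$ centred in $\mathcal C$, such that
$$h\le\varepsilon\nu^{-\theta/A},\qquad 4c_2(2\nu)^Nh^{\tau+2}\le(D/\Lambda)^{1/l}. \tag{7}$$
Put $g_k(x)=(h-d(x,x_k))_+$ and $g_0=0$.

Consider one stage or a sequence of stages, indexed by $s$. Assume that $\nu_{s+1}\ge2\nu_s$ and that the balls of all the stages are pairwise disjoint. For $\omega=(\omega_s)$ with $\omega_s\in\{0,\dots,D_s\}$, let
$$r_\omega=\sum_sg_{s,\omega_s}=\sup_sg_{s,\omega_s}.$$
This function is 1-Lipschitz, with values in $[0,1]$. We define a law $\mathbb P_\omega$ in three steps.

1. *Covariates.* The $X_{\mathbf i}$ are i.i.d. with law $\mu$.

2. *Tiles.* Independently of $X$, and independently for each stage, mark the sites independently with probability $\frac12(4\nu)^{-N}$. Keep a marked site $\mathbf j$ if no other site marked at that stage is at distance less than $2\nu$ from it. This is Matérn's hard-core thinning [12]. Each kept site defines a tile $\mathbf j+\{0,\dots,2\nu-1\}^N$, and the tiles of one stage are disjoint. Say that a ball $B_k$ is *active* in a tile $T$ of its stage if $\sum_{\mathbf i\in T}g_k(X_{\mathbf i})^2\le(D/\Lambda)^{1/l}$.

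3. *Responses.* Condition on the covariates and the marks. For each stage $s$, each of its tiles $T$, and each $k\ne\omega_s$ with $B_k$ active in $T$, call $\{\mathbf i\in T:X_{\mathbf i}\in B_k\}$ a *group*. The groups are disjoint. Give the responses of a group the density (6), with $g_{\mathbf i}=g_k(X_{\mathbf i})$. Every other response is a sign with mean $r_\omega(X_{\mathbf i})$. The groups and the remaining responses are drawn independently.

The construction commutes with translations, so the field is strictly stationary. On a group, $r_\omega(X_{\mathbf i})=0$. By (6), any $2l+1$ responses are therefore conditionally independent, with means $r_\omega(X_{\mathbf i})$. Hence the regression function is $r_\omega$, and any $2l+1\ge3$ of the $Z_{\mathbf i}$ are independent. Condition (L) clearly holds.

**Lemma 10.** *There is $\varepsilon_0>0$, independent of the stages and of $\omega$, such that $\mathbb P_\omega\in\mathcal P$ whenever $\varepsilon\le\varepsilon_0$.*

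*Proof.* Only (M) remains to be checked. Let $\Delta=\operatorname{dist}(E,E')$, $F=E\cup E'$ and $u=|F|$.

*Step 1: a comparison field.* Define $Z^*$ by replacing the responses in the groups of all stages with $8\nu_s>\Delta$ by independent fair signs. No remaining group meets both $E$ and $E'$. The conditional law of $Z_E^*$ depends only on the covariates and marks at distance less than $\Delta/2$ from $E$, and likewise for $E'$. Thus $Z^*_E$ and $Z^*_{E'}$ are independent.

Total variation is convex, and subadditive on product measures. It follows that
$$\alpha(\mathcal B(E),\mathcal B(E'))\le3\,d_{TV}(Z_F,Z_F^*)\le3\sum_{s:\,8\nu_s>\Delta}\mathbb E\,\Theta_s . \tag{8}$$
Here $\Theta_s\le1$ is the total variation distance between the uniform law and the conditional law of the responses at those sites of $F$ that belong to groups of stage $s$.

*Step 2: the contribution of one stage.* Fix a stage and its tiles, and drop the index $s$. The marginal density of a group on $F$ is obtained from (6) by keeping only the sets $S\subset F$. Hence
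$$\Theta\le\frac1D\sum_T\sum_{k=1}^D\sum_{j\ge m}\Lambda^j\,\mathbb E_y|\Sigma_{T,k,j}|,\qquad \Sigma_{T,k,j}=\sum_{\substack{S\subset F\cap T\\|S|=j}}\prod_{\mathbf i\in S}g_k(X_{\mathbf i})y_{\mathbf i},$$
where the $y_{\mathbf i}$ are independent fair signs. Including the pairs $(T,k)$ that do not define a group has only increased the sum.

Put $p=c_2h^\tau$ and $u_T=|F\cap T|$, and average over $X$ as well. The triangle inequality gives $\mathbb E|\Sigma_{T,k,j}|\le(hu_Tp)^j$. Orthogonality gives $\mathbb E\Sigma_{T,k,j}^2\le(h^2u_Tp)^j$. So, with $\psi(x)=\min(x,\sqrt x)$,
$$\mathbb E|\Sigma_{T,k,j}|\le\big(h\psi(u_Tp)\big)^j .$$
The function $\psi(x)^m/x$ is nondecreasing and $\sum_Tu_T\le u$. Therefore $\sum_T\psi(u_Tp)^m\le\psi(up)^m$.

If $\Lambda h\psi(up)\le1/2$, summing the geometric series gives $\mathbb E\Theta\le2(\Lambda h\psi(up))^m$. Otherwise we use $\Theta\le1$. In both cases,
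$$\mathbb E\Theta\le C\min\big\{(uh^{\tau+1})^m,\ (uh^{\tau+2})^{m/2},\ 1\big\}. \tag{9}$$

*Step 3: all cardinalities.* Divide the minimum in (9) by $u^{\tilde\beta}$. The result is a power function of $u$ on each of the intervals $[1,h^{-\tau}]$, $[h^{-\tau},h^{-\tau-2}]$ and $[h^{-\tau-2},\infty)$, and it decreases on the last one. Its values at the three left endpoints are $h^{m(\tau+1)}$, $h^{m+\tau\tilde\beta}$ and $h^{(\tau+2)\tilde\beta}$. Thus, by (7),
$$\mathbb E\Theta\le Cu^{\tilde\beta}h^A\le C\varepsilon^Au^{\tilde\beta}\nu^{-\theta}.$$
Since $\nu_{s+1}\ge2\nu_s$, the right side of (8) is at most $C\varepsilon^Au^{\tilde\beta}\Delta^{-\theta}$. This gives (M) for small $\varepsilon$. ∎

Now let the $\omega_s$ be independent and random. Let $\omega_s=0$ with probability $1/2$, and let $\omega_s=k$ with probability $1/(2D_s)$ for each $1\le k\le D_s$.

**Lemma 11.** *For every stage $s$ and every estimator $\hat r$ based on the cube $\{1,\dots,\nu_s\}^N$, the average over $\omega$ of*
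$$\chi_s(\omega)=\mathbb P_\omega\Big(\max_k|\hat r(x_{s,k})-r_\omega(x_{s,k})|\ge h_s/2\Big)$$
*is at least $4^{-N-5}$.*

*Proof.* Fix the other coordinates of $\omega$ and drop the index $s$. A given site is marked and kept with probability at least $\frac14(4\nu)^{-N}$. There are at least $\nu^N$ sites whose tile would contain the cube, and at most one of them is kept. So the cube lies in a tile $T$ with probability at least $4^{-N-1}$.

Given the tiles, (7) and Markov's inequality show that each ball is inactive in $T$ with probability at most $1/4$. So, with probability at least $1/2$, the number $D'$ of active balls is at least $D/2$.

Fix covariates and marks for which both events occur. Their law does not depend on $\omega$. Let $Q_k$ be the conditional law of $(Y_{\mathbf i})_{\mathbf i\in T}$ when $\omega_s=k$. If $B_k$ is active and $f_k$ is the density (6) of its group, then
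$$\ell_k=\frac{dQ_k}{dQ_0}=\frac{\prod_{\mathbf i\in T}(1+g_k(X_{\mathbf i})y_{\mathbf i})}{f_k(y)}\le2D .$$
Under $Q_0$, these ratios are independent, have mean $1$, and satisfy $\mathbb E\ell_k^2\le2D$. The average $\bar Q$ of the $Q_k$ over the active balls therefore satisfies
$$\mathbb E_{Q_0}(d\bar Q/dQ_0)^2\le1+2D/D'\le5 .$$

Let $H=\{\max_k|\hat r(x_k)|\ge h/2\}$. The error is at least $h/2$ on $H$ if $\omega_s=0$, and on $H^c$ if $\omega_s\neq0$. Its conditional probability of being at least $h/2$, averaged over $\omega_s$, is thus at least
$$\tfrac12Q_0(H)+\tfrac14\bar Q(H^c).$$
By the Cauchy–Schwarz inequality, $\bar Q(H)\le\sqrt{5Q_0(H)}$. So either $Q_0(H)\ge1/20$ or $\bar Q(H^c)\ge1/2$, and the last display is at least $1/40$. Finally, $4^{-N-1}/80\ge4^{-N-5}$. ∎

**Proof of Theorem 4.** Write
$$P_l=\frac1{\tau+2+\gamma/l},\qquad R_l(t)=\frac a{2l+\tau\min(2l,t)} .$$
The sequence $P_l$ increases and $R_l(t)$ decreases to $0$. Since $a\ge2$, we have $R_1(t)\ge1/(\tau+1)>P_1$. If $l(t)$ is the largest $l$ with $R_l(t)\ge P_l$, then
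$$\kappa(t)=\max\{P_{l(t)},\ R_{l(t)+1}(t)\}. \tag{10}$$
Use the construction with $l=l(\tilde\beta)$. Then $\kappa_+=\max\{P_l,a/A\}$.

(i) Take a single stage, with $n=\nu^N$ and $h=\varepsilon n^{-\kappa_+}$. Choose $D\ge c_1(2h)^{-\gamma}$ centres at mutual distances at least $2h$. The first inequality in (7) holds because $\kappa_+\ge a/A$. Since $\kappa_+\ge P_l$, we have $nh^{\tau+2+\gamma/l}\le\varepsilon^2$, which gives the second inequality for a small fixed $\varepsilon$. Also $D\ge\Lambda$ for large $n$. Lemmas 10 and 11 give the result, with $c=\varepsilon/2$.

(ii) Choose $0<\gamma'<\gamma$ such that
$$\kappa':=\max\{1/(\tau+2+\gamma'/l),\ a/A\}<\kappa .$$
Call $S\subset\mathcal C$ *large* if $\limsup_{h\to0}h^\gamma\mathcal M(S,h)>0$. The set $S_1=\mathcal C$ is large. If a large set is split into finitely many parts, one of the parts is large.

Given a large set $S_s$, there are arbitrarily small radii $h_s$ for which $S_s$ contains $\lceil h_s^{-\gamma'}\rceil+1$ points at mutual distances at least $5h_s$. Choose such a radius, smaller than the earlier ones. By (R), $S_s$ can be split into finitely many sets of diameter at most $h_s$. Let $S_{s+1}$ be a large one.

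At most one of the chosen points is at distance less than $2h_s$ from $S_{s+1}$. Discard it, and use the other points as the centres of stage $s$. Then $D_s\ge h_s^{-\gamma'}$. All later balls are centred in $S_{s+1}$ and have smaller radii, so they are disjoint from the balls of stage $s$.

Put $\nu_s=\lfloor(\varepsilon/h_s)^{1/(N\kappa')}\rfloor$. By taking each $h_s$ small enough, we ensure that $D_s\ge\Lambda$, $\nu_1\ge1$ and $\nu_{s+1}\ge2\nu_s$. We have
$$\varepsilon(2\nu_s)^{-N\kappa'}\le h_s\le\varepsilon\nu_s^{-N\kappa'},$$
so (7) holds for a small fixed $\varepsilon$, as in part (i).

By Lemma 11 and the reverse Fatou lemma, the average of $\limsup_s\chi_s(\omega)$ is at least $4^{-N-5}$. Hence $\limsup_s\chi_s(\omega)\ge4^{-N-5}$ for some $\omega$. The law $\mathbb P_\omega$ belongs to $\mathcal P$ by Lemma 10, and $h_s/2\ge\nu_s^{-N\kappa}$ for large $s$. ∎

### 6.4. Proof of Corollary 5

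We first recall the classical lower bound for independent data (compare [18]). Let $h=\varepsilon(\log n/n)^{1/(\tau+2)}$, and take $D\ge c_1(2h)^{-\gamma}$ disjoint balls of radius $h$ centred in $\mathcal C$. Let $Q_k$ be the law of $n$ i.i.d. pairs with $Y=\pm1$ and regression function $g_k$. The ratios $\ell_k=dQ_k/dQ_0$ satisfy $\mathbb E_{Q_0}\ell_k\ell_{k'}=1$ for $k\ne k'$. For small $\varepsilon$ and large $n$, they also satisfy $\mathbb E_{Q_0}\ell_k^2\le\exp(c_2nh^{\tau+2})\le D$. Their average thus has second moment at most $2$. As at the end of the proof of Lemma 11, every estimator has error at least $h/2$ with probability at least $1/40$ under one of these laws.

(a) The lower bound has just been proved. For the upper bound, apply Theorem 2 with $\sigma=\beta=1$ and $h=(\log n/n)^{1/(\tau+2)}$. For the almost sure statement, compute this estimator on the sub-rectangle with sides $2^{\lfloor\log_2n_i\rfloor}$, which has at least $2^{-N}n$ sites. The Borel–Cantelli lemma applies, since $\sum_{\mathbf j\in\mathbb N^N}2^{-\eta(j_1+\dots+j_N)}<\infty$.

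(b), (c) Let $a\le\tilde\beta$. Apply Theorem 2 with $h=n^{-\sigma/(\tau+2)}$, and let $\sigma$ increase to $a/\tilde\beta$. This gives $\kappa^*\ge\kappa_0$. Together with the bound for independent data, it proves (b). Together with Theorems 3 and 4, it proves (c).

(d) For $l\ge\tilde\beta$, we have $R_l(\tilde\beta)\le\kappa_0$. For $l<\tilde\beta$, the hypothesis gives $P_l<1/(\tau+2+\gamma/\tilde\beta)\le\kappa_0$. Hence $\kappa(\tilde\beta)\le\kappa_0$, and (c) gives $\kappa^*=\kappa_0$.

(e) Let $t\ge2a+2$ and $l_0=\lfloor a\rfloor+1$. For $l\le l_0$, we have $R_l(t)=R_l(\infty)$. Since $\gamma\le\tau$, we also have $R_{l_0}(\infty)<1/(2\tau+2)\le P_{l_0}$. So $l(t)=l(\infty)<l_0$, and (10) gives $\kappa(t)=\kappa(\infty)$. Moreover,
$$\kappa_0<\frac1{2\tau+4}<P_1\le\kappa(\infty).$$
The exponents in Theorems 3 and 4(i) are therefore both equal to $\kappa(\infty)$. ∎
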